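# The Minimax Regret Exponent for Continuous-Time Linear–Quadratic Reinforcement Learning with Random Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret exponent for episodic reinforcement learning (RL) in continuous-time linear–quadratic (LQ) control when the coefficients are unknown, bounded, adapted processes. The state may have any dimension, running control costs are allowed, and the volatility depends on the state and the control. The agent is given $M$ candidate feedback gains, one of which is optimal. Suppose that the value function lies between $a|x|^2$ and $b|x|^2$, and put $\rho=\sqrt{a/b}$. If past episodes can be replayed under other policies, the minimax regret over $N$ episodes is $N^{1-\rho+o(1)}(\log M)^\rho$. If the agent can evaluate only the control it applied, the minimax regret is $N^{\max\{1/2,\,1-\rho\}+o(1)}$ for fixed $M$. For mean–variance portfolio selection with observed prices, horizon $T$ and Sharpe ratio at most $\bar\theta$, the exponent equals
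$$1-e^{-\bar\theta^2T/2}.$$
Thus no fixed power of $N$ below one is achievable for all horizons. The proof rests on a sharp integrability theorem for the optimal state.

## 1 Introduction

Stochastic LQ control is the standard model for problems in which a decision changes both the trend and the risk of a system. In many applications its coefficients are themselves random. In mean–variance portfolio selection, for example, expected returns and correlations respond to market signals (Zhou and Li, 2000; Lim, 2004). When the law of the coefficients is known, the problem is solved by a stochastic Riccati equation (Bismut, 1976; Tang, 2003). When it is unknown, the optimal gain is an unknown functional of the signals, and learning it requires function approximation.

Continuous-time RL, as developed by Wang et al. (2020) and Jia and Zhou (2022), aims to learn such policies directly from data. Its regret theory is most complete when the volatility is constant. In that case Basei et al. (2022) and Szpruch et al. (2024) obtain logarithmic and square-root rates for LQ problems, up to logarithmic factors. Blanchet et al. (2026) obtain nearly logarithmic regret for a class of nonlinear problems, with a coefficient that is exponential in the horizon. Mou (2026) studies off-policy value function approximation for elliptic diffusions.

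Huang, Jia and Zhou (2025) allow the volatility to depend on the state and the control. For a scalar state, constant coefficients and no running control cost, they prove a regret bound of order $N^{3/4}$, up to a power of $\log N$ that grows with $T$. Their algorithm need not update its critic. Huang and Zhou (2026) obtain the same exponent with data-driven exploration. The former paper asks whether the failure to reach $\sqrt N$ is inherent in the diffusion dynamics. It also lists multi-dimensional states, running control costs and general function approximation as open directions.

We show that with random coefficients the obstruction is real, and we compute it. The optimal control uses the volatility to hedge: it lets the state grow in scenarios where a large state will be cheap. Repeated hedging can give the optimal state a power-law tail, even though the coefficients are bounded and the noise is Brownian. Scenarios of probability $1/N$ can then carry a fraction $N^{-\rho}$ of the optimal cost. In $N$ episodes the agent cannot learn how to act in them.

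**Main Contributions.**

1. We prove that, in any dimension, the optimal state has bounded moments of every order below $2/(1-\rho)$. This threshold is sharp.
2. We give a model-free algorithm, with no critic, whose regret under replay is $N^{1-\rho+o(1)}(\log M)^\rho$. It does not need to know $\rho$, and it tolerates approximation error. A variant that works without replay has exponent $\max\{1/2,1-\rho\}$.
3. We prove matching lower bounds on both exponents, valid for all algorithms. In mean–variance problems, $O(\sqrt N)$ regret is impossible once $\bar\theta^2T>2\log2$, and $O(N^{3/4})$ regret is impossible once $\bar\theta^2T>4\log 2$. This holds even for an agent who knows that the market is one of two given models.

Several ingredients come from earlier work. Integrability of some unspecified order above two follows in mean–variance hedging from reverse Hölder inequalities (Doléans-Dade and Meyer, 1979; Delbaen et al., 1997). Our sharp estimate uses the special function of Burkholder (1988). Its threshold coincides with the critical exponent for gradients of solutions to planar elliptic equations (Astala, 1994; Leonetti and Nesi, 1997), a subject linked to martingale inequalities by Bañuelos and Wang (1995). Our extremal market is a diffusion analogue of the staircase laminates of Faraco (2003). The statistical steps adapt complexity regularization (Barron, 1991) and truncation for heavy-tailed bandits (Bubeck et al., 2013). In the latter theory the tail exponent is an assumption, whereas here it is determined by the control problem.

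Section 2 formulates the problem. Section 3 presents the algorithm, Section 4 contains the main results, and Section 5 concludes. Three auxiliary lemmas are proved in the appendix.

## 2 Problem Formulation and Preliminaries

### 2.1 Stochastic LQ Control with Random Coefficients

Let $W$ be an $m$-dimensional Brownian motion with its augmented filtration $(\mathcal F_t)$. The state $x\in\mathbb R^d$ and the control $u\in\mathbb R^l$ satisfy
$$dx=(Ax+Bu)\,dt+\sum_{j=1}^m(C_jx+D_ju)\,dW^{(j)},\qquad x(0)=x_0,\quad |x_0|=1. \tag{2.1}$$
A progressively measurable control is *admissible* if $\mathbb E\int_0^T|u|^2dt<\infty$. Its realized and expected costs are
$$\Gamma(u)=\int_0^T(x^\top Qx+u^\top Ru)\,dt+x(T)^\top Hx(T),\qquad J(u)=\mathbb E\,\Gamma(u).$$

The stochastic Riccati equation for the symmetric matrix processes $P,\Lambda_1,\dots,\Lambda_m$ is
$$dP=-\Big[A^\top P+PA+\sum_j\big(C_j^\top PC_j+C_j^\top\Lambda_j+\Lambda_jC_j\big)+Q-\phi^{*\top}\widehat R\,\phi^*\Big]dt+\sum_j\Lambda_j\,dW^{(j)}, \tag{2.2}$$
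with $P(T)=H$, where
$$\widehat R=R+\sum_jD_j^\top PD_j,\qquad \phi^*=-\widehat R^{-1}\Big[B^\top P+\sum_jD_j^\top(PC_j+\Lambda_j)\Big]. \tag{2.3}$$

**Assumption 2.1.** There are constants $c_0\ge1$ and $0<a<b$ with the following properties.

(i) The processes $A,B,C_j,D_j,Q,R$ are progressively measurable, $H$ is $\mathcal F_T$-measurable, and all have operator norm at most $c_0$. Moreover, $Q,R\succeq0$ and $R+\sum_jD_j^\top D_j\succeq I/c_0$.

(ii) Equation (2.2) has an adapted solution with $aI\preceq P\preceq bI$ and $\int_0^T|\Lambda_j|^2dt<\infty$ almost surely.

No Markov property or smoothness is assumed. Solvability of (2.2) is automatic when $H\succeq0$ and $R$ is uniformly positive definite (Tang, 2003), and also in Example 2.2 below. Throughout, we write
$$\rho=\sqrt{a/b},\qquad p=\frac{2}{1-\rho}.$$
The letters $c,c'$ denote positive constants that may change from line to line. They depend only on $d,l,m,T,c_0,a,b$ and on the exponents fixed in the statement at hand.

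Let $x^*$ solve (2.1) with $u^*=\phi^*x^*$. This is a homogeneous linear equation whose coefficients are almost surely square integrable in time. It therefore has a unique solution, which never vanishes. Theorem 4.1, whose proof does not use optimality, shows that $u^*$ is admissible.

For admissible $u$ we have $\mathbb E\sup_t|x(t)|^2<\infty$. Itô's formula for $x^\top Px$ and localization then give
$$J(u)=x_0^\top P(0)x_0+\mathbb E\int_0^T(u-\phi^*x)^\top\widehat R\,(u-\phi^*x)\,dt, \tag{2.4}$$
and the corresponding conditional identity from any starting time. Hence $u^*$ is optimal and $x^\top P(t)x$ is the value function. We write $J^*=J(u^*)$ and $\Gamma^*=\Gamma(u^*)$.

Regard $w(u)=(Q^{1/2}x,R^{1/2}u,H^{1/2}x(T))$ as a random element of $L^2([0,T];\mathbb R^{d+l})\times\mathbb R^d$. Then $\Gamma(u)=\|w(u)\|^2$. Since $w$ is affine and $u^*$ minimizes $J$, Pythagoras' theorem gives
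$$J(u)-J^*=\mathbb E\|w(u)-w(u^*)\|^2. \tag{2.5}$$

**Example 2.2 (Mean–variance problems).** Let $d=1$, $A=C_j=Q=R=0$ and $H=1$. Here $x$ is discounted wealth minus a target, and $J=\mathbb E\,x(T)^2$. Suppose that (i) holds and that the instantaneous Sharpe ratio is at most $\bar\theta>0$, that is,
$$B\Big(\sum_jD_j^\top D_j\Big)^{-1}B^\top\le\bar\theta^2.$$
Written for $\log P$, equation (2.2) is a scalar backward equation with zero terminal value. Its driver is continuous in the integrand $z=\Lambda/P$ and bounded by $c(1+|z|^2)$. Such an equation has a bounded solution (Kobylanski, 2000), so $P$ exists and gives the value function.

The control $u=0$ shows that $P\le1$. Under any control the drift of $x^2$ is at least $-\bar\theta^2x^2$, so $P\ge e^{-\bar\theta^2T}$. Thus (ii) holds with
$$\rho=e^{-\bar\theta^2T/2}.$$

### 2.2 The RL Problem

An *environment* consists of a system satisfying Assumption 2.1 and a *context* $\xi$. The context is a continuous adapted process that is not affected by the control, such as a vector of prices and signals.

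A *gain* is a nonanticipative functional $\phi(t,\xi)\in\mathbb R^{l\times d}$ such that $\int_0^T|\phi|^2dt<\infty$ almost surely in the environments considered. We write $J(\phi)$ for the cost of the feedback $u=\phi x$, with $J(\phi)=\infty$ if this control is not admissible. The agent is given a class $\Phi$ of at most $M$ gains, where $M\ge2$. The approximation error of the class is
$$\Delta_\Phi=\min_{\phi\in\Phi}J(\phi)-J^*.$$

The agent faces $N$ independent episodes of one unknown environment. We consider two kinds of feedback.

- **Trajectory feedback.** The agent observes the context and its own state as they evolve, and observes its cost at the end of the episode.
- **Replay feedback.** In addition, after each episode the agent can compute the cost that any other policy would have incurred in that episode. In portfolio selection this is backtesting on the observed prices.

The control $u_n$ in episode $n$ may be any nonanticipative functional of the observations and of private randomness. It need not come from $\Phi$. We require only that the closed-loop equations have pathwise unique strong solutions with square-integrable controls. The regret is
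$$\operatorname{Reg}(N)=\sum_{n=1}^N\big(\mathbb E\,\Gamma(u_n)-J^*\big).$$
For fixed $d,l,m,T,c_0,a,b$, the minimax regret is
$$\mathcal R(N,M)=\sup_{|\Phi|\le M}\ \inf_{\text{agents}}\ \sup_{\text{environments with }\phi^*\in\Phi}\operatorname{Reg}(N).$$
A subscript will indicate the kind of feedback.

## 3 A Continuous-Time RL Algorithm

### 3.1 Stopping and Clipping

A candidate gain may behave well on all observed episodes and still have a very large expected cost. Huang, Jia and Zhou (2025) prevent extreme behavior by projecting the gain onto a bounded set. Here the optimal gain itself may be unbounded, so we restrict the trajectory.

For $\alpha=(\phi,L)$ with $L\ge1$, the *stopped policy* $\alpha$ applies $u=\phi x$ until
$$\tau=T\wedge\inf\Big\{t:\ |x(t)|^2+\int_0^t|u|^2ds\ge L^2\Big\},$$
and applies $u=0$ afterwards. This control is always admissible. Let $\Gamma_\alpha$ be its cost, and put $\Delta_\alpha=\mathbb E\,\Gamma_\alpha-J^*$.

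Fix $\varepsilon\in(0,\rho)$. The algorithm records the clipped cost
$$\bar\Gamma_\alpha=\Gamma_\alpha\wedge\beta_\alpha,\qquad \beta_\alpha=L^2N^\varepsilon.$$
We denote by $\widehat J_\alpha(n)$ the average of the first $n$ recorded values of $\bar\Gamma_\alpha$.

### 3.2 The Algorithm

Each version uses a finite set $\mathcal A$ of stopped policies and the confidence parameter $\iota=\log(2|\mathcal A|N^3)$.

**Algorithm 3.1 (Replay feedback).**

1. Let $\mathcal A=\Phi\times\{2^j:\ j=0,1,\dots,\ 2^j\le\sqrt N\}$.
2. Use $u=0$ in the first episode.
3. After episode $n$, record $\bar\Gamma_\alpha$ for every $\alpha\in\mathcal A$. In the next episode, use a minimizer of
$$\widehat J_\alpha(n)+10\beta_\alpha\iota/n.$$

The only inputs are $\Phi$, $N$ and $\varepsilon$. The stopping level is selected from the data.

The second version also uses the constants in Assumption 2.1. Put $q=(1-\varepsilon)p$, so that $2<q<p$. Let $c_1\ge1$ be a bound on $\mathbb E(\Gamma^*)^{q/2}$, as provided by Theorem 4.1.

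**Algorithm 3.2 (Trajectory feedback, $M\le N$).**

1. Let $L=(N/M)^{1/p}$, $\mathcal A=\Phi\times\{L\}$ and $\beta=L^2N^\varepsilon$. Set
$$v=c_1(1+\beta^{2-q/2}),\qquad r(n)=2\sqrt{v\iota/n}+10\beta\iota/n.$$
2. Use each $\alpha\in\mathcal A$ once.
3. Thereafter use a minimizer of $\widehat J_\alpha(n_\alpha)-r(n_\alpha)$, where $n_\alpha$ is the number of previous uses of $\alpha$.

## 4 Regret Analysis

### 4.1 Integrability of the Optimal State

The loss caused by stopping is governed by the tail of the optimal trajectory.

**Theorem 4.1.** Under Assumption 2.1, for every $q\in(2,p)$,
$$\mathbb E\Big[\Big(\sup_{t\le T}|x^*(t)|^2+\int_0^T|u^*|^2dt\Big)^{q/2}\Big]\le c.$$

*Proof.* We omit the asterisks. Dividing $Q,R,H,P,\Lambda$ by $\sqrt{ab}$ does not change the optimal control. We may therefore assume that $\rho I\preceq P\preceq\rho^{-1}I$.

*Step 1: The state and its adjoint.* Put
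$$Y=Px,\qquad \sigma_j=C_jx+D_ju,\qquad Z_j=P\sigma_j+\Lambda_jx.$$
The product rule and (2.2)–(2.3) give
$$dY=-\Big(A^\top Y+\sum_jC_j^\top Z_j+Qx\Big)dt+\sum_jZ_j\,dW^{(j)},\qquad Ru+B^\top Y+\sum_jD_j^\top Z_j=0. \tag{4.1}$$
Define $\omega\ge0$ by
$$\omega^2=\sum_j(|\sigma_j|^2+|Z_j|^2)+u^\top Ru.$$
Assumption 2.1(i) implies $|u|\le c(|x|+\omega)$. Hence the drifts of $x$ and $Y$ are bounded by $c(|x|+\omega)$. The second identity in (4.1) yields
$$\sum_j\sigma_j^\top Z_j=\sum_j(C_jx)^\top Z_j-u^\top B^\top Y-u^\top Ru\le c|x|(|x|+\omega)-u^\top Ru. \tag{4.2}$$

*Step 2: A change of variables.* Since $q<p$, we can choose $\lambda>1$ with $\lambda(q-1)<p-1$. Set
$$F=x+Y,\qquad G=\lambda(x-Y).$$
Every eigenvalue $\mu$ of $P$ satisfies
$$\frac{|1-\mu|}{1+\mu}\le\frac{1-\rho}{1+\rho}=\frac1{p-1}.$$
Consequently,
$$|G|\le\frac{\lambda}{p-1}|F|,\qquad |x|\le|F|\le c|x|. \tag{4.3}$$
The diffusion coefficients of $F$ and $G$ are $f_j=\sigma_j+Z_j$ and $g_j=\lambda(\sigma_j-Z_j)$. By (4.2),
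$$\begin{aligned}\sum_j(|f_j|^2-|g_j|^2)&=-(\lambda^2-1)\sum_j(|\sigma_j|^2+|Z_j|^2)+2(1+\lambda^2)\sum_j\sigma_j^\top Z_j\\&\le-(\lambda^2-1)\omega^2+c|x|(|x|+\omega).\end{aligned} \tag{4.4}$$

*Step 3: A supermartingale.* Consider Burkholder's function
$$U(F,G)=\big(|F|-(q-1)|G|\big)\big(|F|+|G|\big)^{q-1}.$$
By (4.3) and the choice of $\lambda$, along the trajectory we have
$$c'|x|^q\le U\le c|x|^q,\qquad |\nabla U|\le c|x|^{q-1}.$$
By Lemma A.1, $U$ is $C^2$ on $\{F\ne0\}$, and its second derivative in the direction $(f,g)$ is at most
$$q(q-1)(|F|+|G|)^{q-2}(|f|^2-|g|^2).$$
Itô's formula and (4.4) therefore bound the drift of $U(F,G)$ by
$$c|x|^{q-1}(|x|+\omega)-c'|x|^{q-2}\omega^2\le c|x|^q\le cU.$$
Thus $e^{-ct}U(F(t),G(t))$ is a nonnegative local supermartingale, hence a supermartingale. The maximal inequality gives
$$\mathbb P\Big(\sup_t|x(t)|\ge L\Big)\le cL^{-q},\qquad L>0.$$
Applying this estimate with an exponent between $q$ and $p$ shows that $\mathbb E\sup_t|x(t)|^q\le c$.

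*Step 4: The control.* The process $x^\top Px-\rho|x|^2$ is nonnegative. Its drift is
$$-x^\top Qx-u^\top Ru-\rho\Big(2x^\top(Ax+Bu)+\sum_j|\sigma_j|^2\Big)\le c|x|^2-c'|u|^2.$$
By localization, for every stopping time $\tau\le T$,
$$\mathbb E\Big[\int_\tau^T|u|^2dt\,\Big|\,\mathcal F_\tau\Big]\le c\,\mathbb E\Big[\sup_t|x(t)|^2\,\Big|\,\mathcal F_\tau\Big].$$
Garsia's lemma (Dellacherie and Meyer, 1982, Chapter VI) states the following. Let $K$ be continuous, adapted and increasing with $K_0=0$. If $\mathbb E[K_T-K_\tau|\mathcal F_\tau]\le\mathbb E[\chi|\mathcal F_\tau]$ for all stopping times $\tau$, then $\|K_T\|_r\le r\|\chi\|_r$ for $r\ge1$. Taking $r=q/2$ completes the proof. ∎

### 4.2 Regret Bounds

**Theorem 4.2.** Let Assumption 2.1 hold and let $\varepsilon\in(0,\rho)$.

(a) For $2\le M\le2^N$, Algorithm 3.1 satisfies
$$\operatorname{Reg}(N)\le cN\Delta_\Phi+cN^{1-\rho+2\varepsilon}(\log M)^\rho.$$

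(b) For $2\le M\le N$, Algorithm 3.2 satisfies
$$\operatorname{Reg}(N)\le cN\Delta_\Phi+cN^{2\varepsilon}\big(\sqrt{MN}+N^{1-\rho}M^\rho\big).$$

*Proof.* Let $q=(1-\varepsilon)p$, so that
$$2/p=1-\rho,\qquad (q-2)/p=\rho-\varepsilon.$$
Let $\phi^\circ$ attain the minimum in $\Delta_\Phi$. By Lemma A.2, for $1\le L\le\sqrt N$ and $\alpha=(\phi,L)$,
$$\Delta_\alpha\le cL^2,\qquad \mathbb E(\Gamma_\alpha-\bar\Gamma_\alpha)\le\eta:=c/N,\qquad \Delta_{(\phi^\circ,L)}\le c\Delta_\Phi+cL^{2-q}. \tag{4.5}$$
Each policy is chosen before its episode begins. The regret is therefore the expected sum of $\Delta_\alpha$ over the policies used.

We use Bernstein's inequality in the following form. If $|V|\le\beta$, then with probability at least $1-2e^{-\iota}$ the average of $n$ independent copies of $V$ differs from $\mathbb EV$ by at most
$$\sqrt{2\iota\,\mathbb EV^2/n}+2\beta\iota/n. \tag{4.6}$$
In each part we apply (4.6) once for every $\alpha\in\mathcal A$ and $n\le N$. All these bounds hold together outside an event of probability $N^{-2}$. Since $\Delta_\alpha\le cN$, that event contributes at most $c$ to the regret. We work on its complement.

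(a) Put $k=\log_2M$. Let $L^\circ$ be the largest power of two not exceeding $(N/k)^{1/p}$, and let $o=(\phi^\circ,L^\circ)\in\mathcal A$. By (2.5) and (4.5),
$$\mathbb E\big(\sqrt{\bar\Gamma_\alpha}-\sqrt{\Gamma^*}\big)^2\le2\Delta_\alpha+2\eta.$$
Factoring $V=\bar\Gamma_\alpha-\bar\Gamma_o$ as a difference of squares gives
$$|V|\le\beta_\alpha+\beta_o,\qquad \mathbb EV^2\le8(\beta_\alpha+\beta_o)(\Delta_\alpha+\Delta_o+2\eta).$$
Also $\mathbb EV\ge\Delta_\alpha-\Delta_o-\eta$. By (4.6) and the inequality $4\sqrt{st}\le s/2+8t$,
$$\Delta_\alpha-\Delta_o-\eta\le\widehat J_\alpha(n)-\widehat J_o(n)+\tfrac12(\Delta_\alpha+\Delta_o+2\eta)+10(\beta_\alpha+\beta_o)\iota/n.$$
The policy $\alpha$ selected after episode $n$ satisfies $\widehat J_\alpha(n)-\widehat J_o(n)\le10(\beta_o-\beta_\alpha)\iota/n$. Hence
$$\Delta_\alpha\le3\Delta_o+4\eta+40\beta_o\iota/n.$$
The first episode costs at most $c$. Summing over $n$, and using (4.5) and $\iota\le ck\log(2N)$, we obtain
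$$\operatorname{Reg}(N)\le c+cN\Delta_\Phi+cN(k/N)^{\rho-\varepsilon}+cN^\varepsilon(N/k)^{1-\rho}k\log^2(2N).$$
This proves (a).

(b) Let $o=(\phi^\circ,L)$. Considering the cases $q\le4$ and $q>4$ separately shows that $\mathbb E(\Gamma^*\wedge\beta)^2\le v$. Moreover,
$$\bar\Gamma_\alpha\le\Gamma^*\wedge\beta+2\sqrt\beta\,\big|\sqrt{\Gamma_\alpha}-\sqrt{\Gamma^*}\big|.$$
Hence $\mathbb E\bar\Gamma_\alpha^2\le2v+8\beta\Delta_\alpha$ by (2.5). The successive costs recorded for a fixed $\alpha$ can be realized as an independent and identically distributed sequence, so (4.6) gives
$$|\widehat J_\alpha(n)-\mathbb E\bar\Gamma_\alpha|\le\Delta_\alpha/2+r(n).$$
Whenever $\alpha$ is selected in Step 3,
$$J^*+\Delta_\alpha/2-\eta-2r(n_\alpha)\le\widehat J_\alpha(n_\alpha)-r(n_\alpha)\le\widehat J_o(n_o)-r(n_o)\le J^*+3\Delta_o/2.$$
Thus $\Delta_\alpha\le3\Delta_o+2\eta+4r(n_\alpha)$. Step 2 costs at most $cML^2$. Summing over episodes and applying the Cauchy–Schwarz inequality yields
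$$\operatorname{Reg}(N)\le cN\Delta_\Phi+cNL^{2-q}+c\sqrt{v\iota MN}+c\beta M\iota\log(2N).$$
We have $NL^{2-q}\le\beta M=N^{1-\rho+\varepsilon}M^\rho$. Since $\beta\ge L^2$, we also have
$$\beta^{1-q/4}\sqrt{MN}\le\beta L^{-q/2}\sqrt{MN}\le\beta MN^{\varepsilon/2}.$$
As $\iota\le c\log(2N)$, part (b) follows. ∎

Part (a) applies to infinite classes through finite approximations. In particular, the exponent is unchanged whenever accuracy $\Delta_\Phi\le1/N$ can be reached with $\log M=N^{o(1)}$.

### 4.3 A Matching Lower Bound

**Theorem 4.3.** Let $\bar\theta,T>0$ and $\rho=e^{-\bar\theta^2T/2}$. For all integers $1\le k\le N$ there are $2^k$ mean–variance environments with one risky asset, three Brownian motions and Sharpe ratio at most $\bar\theta$, with the following property. Every agent, even one that knows these environments and has replay feedback, satisfies
$$\operatorname{Reg}(N)\ge\frac{\rho^2(1-\rho^{1/4})}{8}\,N^{1-\rho}k^\rho$$
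in at least one of them. Their optimal gains are bounded by $c\log(2N)$.

The last assertion shows that the exponent cannot be improved by allowing constants that depend polynomially on the size of the gains.

*Proof.* The market has a short first stage with zero drift, during which a factor determines the Sharpe ratio of the second stage. The factor can be hedged only while it is positive. Set
$$\delta=\frac{T}{2+\log N},\qquad h=\frac{\bar\theta^2(T-\delta)}2,\qquad \rho_1=e^{-h},\qquad p_1=\frac2{1-\rho_1},$$
$$L=(2N/k)^{1/p_1},\qquad \sigma^2=\frac{2h^2(1+p_1\log L)}{\delta}.$$
Then $L>1$, $\sigma\le c\log(2N)$, and
$$\rho\le\rho_1\le\sqrt\rho,\qquad N^{\rho-\rho_1}\ge N^{-\bar\theta^2\delta/2}\ge\rho. \tag{4.7}$$

*Step 1: The factor and a rare event.* Under a reference measure $\mathbb Q$, let the context $\xi$ be a three-dimensional Brownian motion. Let $y$ solve
$$dy=\tfrac12\sigma^2\operatorname{sgn}(y)\,dt+\sigma\,d\xi^{(1)},\qquad y(0)=0,$$
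where $\operatorname{sgn}(0)=-1$. A scalar equation with bounded measurable drift and constant nonzero volatility has a unique strong solution (Zvonkin, 1974). Let $\ell$ be the local time of $y$ at zero. Tanaka's formulas read
$$d|y|=\tfrac12\sigma^2dt+\sigma\operatorname{sgn}(y)\,d\xi^{(1)}+d\ell,\qquad dy^+=\mathbf 1_{\{y>0\}}dy+\tfrac12d\ell. \tag{4.8}$$

Let $\zeta$ be the first time at which $|y|=h$ or $\ell=2\log L$. It is finite almost surely. Define
$$E_0=\{\ell(\zeta)=2\log L\},\qquad E=E_0\cap\{\zeta\le\delta\}.$$
Since $\ell$ increases only when $y=0$, we have $y(\zeta)=0$ on $E_0$. We claim that
$$\frac{k}{4N}\le\mathbb Q(E)\le\frac{k}{2N}. \tag{4.9}$$

By (4.8) and the identity $p_1(1-\rho_1)=2$, the process
$$\mathcal M=e^{p_1\ell/2}\,\frac{e^{-|y|}-\rho_1}{1-\rho_1},$$
stopped at $\zeta$, is a bounded martingale starting from one. Stopping it when $\ell$ first reaches $z$ gives
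$$\mathbb Q(\ell(\zeta)\ge z)=e^{-p_1z/2},\qquad 0\le z\le2\log L.$$
In particular,
$$\mathbb Q(E_0)=L^{-p_1}=\frac k{2N},\qquad \mathbb E^{\mathbb Q}\int_0^\zeta e^{p_1\ell/2}d\ell=2\log L.$$
The process $e^{p_1\ell/2}(h^2-y^2)$ is nonnegative and bounded up to $\zeta$, and the drift of $y^2$ is at least $\sigma^2$. Itô's formula therefore gives
$$\sigma^2\,\mathbb E^{\mathbb Q}\int_0^\zeta e^{p_1\ell/2}dt\le h^2(1+p_1\log L).$$
Since $\mathcal M(\zeta)=\mathbf 1_{E_0}/\mathbb Q(E_0)$ and $\mathcal M\le e^{p_1\ell/2}$,
$$\mathbb E^{\mathbb Q}[\zeta\mid E_0]=\mathbb E^{\mathbb Q}[\zeta\mathcal M(\zeta)]=\mathbb E^{\mathbb Q}\int_0^\zeta\mathcal M\,dt\le\delta/2.$$
Markov's inequality now proves (4.9).

*Step 2: The environments.* From now on, freeze $y$ and $\ell$ at time $\zeta\wedge\delta$. Define the return process $S$ by
$$dS=D\cdot d\xi,\qquad D=\big(\mathbf 1_{\{y>0\}},\mathbf 1_{\{y\le0\}},0\big).$$
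It is a $\mathbb Q$-Brownian motion. The state satisfies $dx=u\,dS$ with $x(0)=1$, and the cost is $x(T)^2$.

Let $\mathsf i$ be a function of $\xi^{(3)}(\delta)$ that is uniform on $\{1,\dots,k\}$. It is independent of $E$. For $s\in\{-1,1\}^k$, define the drift $\theta^s$ to be zero on $[0,\delta]$, and on $(\delta,T]$ let
$$\theta^s=\big(s_{\mathsf i}\mathbf 1_E+\mathbf 1_{E^c}\big)\sqrt{\frac{h-y(\delta)}{T-\delta}}.$$
Then $|\theta^s|\le\bar\theta$. Environment $s$ is given by
$$\frac{d\mathbb P_s}{d\mathbb Q}=\exp\Big(\int_0^T\theta^s\,dS-\frac12\int_0^T(\theta^s)^2dt\Big).$$
Under $\mathbb P_s$, the process $W=\xi-\int\theta^sD\,dt$ is a Brownian motion. It generates the same filtration as $\xi$, because $\theta^sD$ vanishes before $\delta$ and is $\mathcal F_\delta$-measurable afterwards. The state equation becomes $dx=u(\theta^sdt+D\cdot dW)$. Thus the environments differ only in the sign of the second-stage drift on $E$.

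*Step 3: The optimal control.* Equation (2.2) reduces to
$$dP=\frac{(\theta^sP+D\cdot\Lambda)^2}{P}\,dt+\Lambda\cdot dW,\qquad P(T)=1.$$
It is solved by the continuous process
$$P(t)=\begin{cases}e^{y(t)-h},&t\le\delta,\\ e^{-(\theta^s)^2(T-t)},&t>\delta.\end{cases}$$
Indeed, before $\zeta\wedge\delta$ we have
$$dP=\sigma^2P\mathbf 1_{\{y>0\}}dt+\sigma P\,dW^{(1)},$$
and afterwards $\Lambda=0$. In particular, $\rho^2\le P\le1$.

The optimal gain is $-\sigma\mathbf 1_{\{y>0\}}$ before $\zeta\wedge\delta$, zero from then until $\delta$, and $-\theta^s$ after $\delta$. It has the asserted bound. On $[0,\delta]$ we have $d\log x^*=-\mathbf 1_{\{y>0\}}dy$, so (4.8) gives $x^*=\exp(\ell/2-y^+)$. Consequently,
$$x^*(\delta)=L\quad\text{and}\quad P(\delta)=\rho_1\qquad\text{on }E. \tag{4.10}$$

For any admissible control, apply (2.5) to the control that agrees with it until $\delta$ and uses the optimal gain afterwards. This gives
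$$\mathbb E_s[P(\delta)x(\delta)^2]-J^*=\mathbb E_s\big[P(\delta)(x(\delta)-x^*(\delta))^2\big]. \tag{4.11}$$

*Step 4: The cost of an unseen sign.* Extend $\mathbb Q$ and $\mathbb P_s$ to the product space carrying the $N$ episodes and the agent's private randomness. These measures are equivalent. Neither the equation $dx=u\,dS$ nor the replayed costs involve $s$. The agent's controls are therefore the same adapted processes under every $\mathbb P_s$.

Fix an episode, and let $\mathcal G$ contain all information up to time $\delta$ of that episode. Let $E'\in\mathcal G$ be the event that $E$ occurs in this episode and has not occurred with the same index $\mathsf i$ in an earlier one. The joint law of the first-stage contexts does not depend on $s$. By (4.9),
$$\mathbb P_s(E')\ge\mathbb Q(E)\big(1-N\mathbb Q(E)/k\big)\ge\frac{k}{8N}. \tag{4.12}$$

The state is a $\mathbb Q$-martingale, since $\sup_t|x(t)|$ and $d\mathbb Q/d\mathbb P_s$ both belong to $L^2(\mathbb P_s)$. On $E'\cap\{\mathsf i=i\}$, the density of $\mathbb P_s$ restricted to $\mathcal G$ does not depend on $s_i$. On this event, the average of the second-stage density over $s_i=\pm1$ is
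$$e^{-h/2}\cosh\Big(\sqrt{\tfrac{h}{T-\delta}}\,\big(S(T)-S(\delta)\big)\Big)\ge\sqrt{\rho_1}.$$
Write $\bar{\mathbb E}=2^{-k}\sum_s\mathbb E_s$. Pairing sign vectors that differ only in coordinate $i$, and using $\mathbb E^{\mathbb Q}[x(T)^2|\mathcal G]\ge x(\delta)^2$, we get
$$\bar{\mathbb E}[x(T)^2\mathbf 1_{E'}]\ge\sqrt{\rho_1}\;\bar{\mathbb E}[x(\delta)^2\mathbf 1_{E'}].$$
Outside $E'$ we use $\mathbb E_s[x(T)^2|\mathcal G]\ge P(\delta)x(\delta)^2$. Together with (4.10) and (4.11), these inequalities yield
$$\bar{\mathbb E}\,x(T)^2-J^*\ge\bar{\mathbb E}\Big[\Big(\rho_1(x(\delta)-L)^2+(\sqrt{\rho_1}-\rho_1)x(\delta)^2\Big)\mathbf 1_{E'}\Big].$$
The quadratic in $x(\delta)$ has minimum $\rho_1(1-\sqrt{\rho_1})L^2$. Summing over episodes and using (4.12), the regret averaged over $s$ is at least
$$\frac{\rho_1(1-\sqrt{\rho_1})}{8}\,k\,(2N/k)^{1-\rho_1}.$$
The theorem follows from (4.7). ∎

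Taking $k=1$ in this construction gives $\mathbb E\,x^*(\delta)^q\ge(2N)^{q/p_1}/(4N)$, and $p_1\to p$ as $N\to\infty$. Hence Theorem 4.1 fails for every $q>p$.

### 4.4 The Minimax Exponent

**Theorem 4.4.** Let $0<a<b$, $d,l\ge1$, $m\ge3$ and $c_0\ge\max\{1,b,\sqrt{T^{-1}\log(b/a)}\}$. Put $\rho=\sqrt{a/b}$.

(a) For every $\varepsilon>0$ and all $2\le M\le2^N$,
$$c'N^{1-\rho}(\log M)^\rho\le\mathcal R_{\rm replay}(N,M)\le cN^{1-\rho+\varepsilon}(\log M)^\rho.$$
The same bounds hold within the mean–variance class of Example 2.2, for which $b=1$ and $\rho=e^{-\bar\theta^2T/2}$.

(b) For every fixed $M\ge2$,
$$\lim_{N\to\infty}\frac{\log\mathcal R_{\rm trajectory}(N,M)}{\log N}=\max\Big\{\frac12,\,1-\rho\Big\}.$$

*Proof.* The upper bounds follow from Theorem 4.2 and Example 2.2.

For the lower bound in (a), apply Theorem 4.3 with $\bar\theta^2=T^{-1}\log(b/a)$ and $k=\lfloor\log_2M\rfloor$. Multiply the cost by $b$, and let $\Phi$ consist of the optimal gains. If $d$ or $l$ exceeds one, add constant state coordinates with terminal weight $b$, and add controls that have unit running weight and no effect on the state. These environments satisfy Assumption 2.1.

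The same lower bound holds under trajectory feedback, which provides less information. Lemma A.3 supplies the remaining exponent $1/2$. ∎

**Remark 4.5.** Both random coefficients and control-dependent volatility are needed for this phenomenon. If the coefficients are deterministic, then $\Lambda=0$. If $D_j=0$ for all $j$, then $\Lambda$ does not enter (2.3). In either case $|\phi^*|\le c$, so Theorem 4.1 holds for every $q$. Theorem 4.2 then holds with $\rho$ replaced by any number below one.

## 5 Conclusions

For LQ problems with random coefficients, the regret exponent is determined by the ratio between the smallest and largest curvature of the value function. In mean–variance selection this ratio decays exponentially in the horizon, so the horizon enters the power of $N$. For example, an annual Sharpe ratio bound of $0.4$ and a horizon of twenty years give a worst-case exponent of about $0.80$. Any theory of continuous-time RL whose assumptions cover these markets is subject to the same lower bound.

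The results have several limitations. The upper and lower bounds differ by a subpolynomial factor. Under trajectory feedback the exponent of $N$ is sharp, but we do not know whether the polynomial dependence on $M$ is necessary. The algorithms enumerate the policy class and apply feedback continuously, so we make no claim about computation or time discretization. Finally, Theorem 4.3 uses random coefficients, and it does not rule out square-root regret in the constant-coefficient problem of Huang, Jia and Zhou (2025).

## Appendix A. Auxiliary Proofs

### A.1 Burkholder's Function

The following inequality is due to Burkholder (1988). We include the calculation for completeness.

**Lemma A.1.** For $q\ge2$, the function $U(F,G)=(|F|-(q-1)|G|)(|F|+|G|)^{q-1}$ is $C^2$ on $\{F\neq0\}$, and
$$\nabla^2U(F,G)[(f,g),(f,g)]\le q(q-1)(|F|+|G|)^{q-2}(|f|^2-|g|^2).$$

*Proof.* Put $r=|F|$, $s=|G|$ and $z=r+s$, so that $U=z^q-qsz^{q-1}$. Then
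$$U_r=qz^{q-2}\big(r-(q-2)s\big),\qquad U_s=-q(q-1)sz^{q-2}.$$
The function is smooth in $(r,s)$ for $r>0$, and $U_s$ vanishes at $s=0$. It is therefore $C^2$ in $(F,G)$, including at $G=0$.

For $G\ne0$, let $f_1,g_1$ be the scalar components of $f,g$ along $F,G$, and let $f_\perp,g_\perp$ be the orthogonal remainders. The second derivative equals
$$q(q-1)z^{q-2}(f_1^2-g_1^2)-q(q-1)(q-2)sz^{q-3}(f_1+g_1)^2+\frac{U_r}r|f_\perp|^2+\frac{U_s}s|g_\perp|^2.$$
The second term is nonpositive, $U_r/r\le q(q-1)z^{q-2}$, and $U_s/s=-q(q-1)z^{q-2}$. This proves the inequality. The case $G=0$ follows by continuity. ∎

### A.2 The Effect of Stopping

**Lemma A.2.** Let $2<q<p$, $1\le L\le\sqrt N$ and $\alpha=(\phi,L)$. Then
$$\Delta_\alpha\le cL^2,\qquad \mathbb E(\Gamma_\alpha-\beta_\alpha)^+\le c/N,\qquad \Delta_\alpha\le c\big(J(\phi)-J^*\big)+cL^{2-q}.$$

*Proof.* Up to the stopping time $\tau$ we have $|x|\le L$ and $\int|u|^2dt\le L^2$. After $\tau$ the state solves an uncontrolled linear equation with bounded coefficients. Hence $\mathbb E\,\Gamma_\alpha^r\le c_rL^{2r}$ for every $r\ge1$. The first bound follows with $r=1$. For the second, choose $r$ with $\varepsilon(r-1)\ge2$ and use $(\Gamma_\alpha-\beta_\alpha)^+\le\Gamma_\alpha^r/\beta_\alpha^{r-1}$.

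For the third bound, we may assume that $\Delta=J(\phi)-J^*$ is finite. Let $(x,u)$ be the unstopped trajectory of $\phi$, and put $(\hat x,\hat u)=(x-x^*,u-u^*)$. This pair solves (2.1) from the initial state zero, and its expected cost is $\Delta$ by (2.5). The conditional form of (2.4) gives
$$a\,\mathbb E|\hat x(t)|^2\le\Delta\qquad\text{for all }t.$$
Also $\mathbb E\int\hat u^\top R\hat u\,dt\le\Delta$. Itô's formula for $|\hat x|^2$ and Assumption 2.1(i) then yield
$$\mathbb E\int_0^T|\hat u|^2dt\le c\Delta+c\sqrt\Delta\,\Big(\mathbb E\int_0^T|\hat u|^2dt\Big)^{1/2}.$$
Solving this inequality and using the standard estimate for linear equations, we obtain
$$\mathbb E\Big[\sup_t|\hat x(t)|^2+\int_0^T|\hat u|^2dt\Big]\le c\Delta.$$

On $\{\tau<T\}$, the quantity $\sup_t|x|^2+\int|u|^2dt$ is at least $L^2/4$ for one of the pairs $(x^*,u^*)$ and $(\hat x,\hat u)$. Theorem 4.1 and Markov's inequality give
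$$\mathbb P(\tau<T)\le cL^{-q}+c\Delta/L^2.$$
The stopped and unstopped policies agree up to $\tau$. On $\{\tau<T\}$, the conditional cost of the stopped policy after $\tau$ is at most $cL^2$. Thus $\Delta_\alpha\le\Delta+cL^2\,\mathbb P(\tau<T)$, which proves the claim. ∎

### A.3 The Square-Root Lower Bound

The last lemma adapts the usual two-point argument for LQ learning (Cassel et al., 2020; Simchowitz and Foster, 2020).

**Lemma A.3.** Under the hypotheses of Theorem 4.4, for every $\varepsilon>0$ and all sufficiently large $N$,
$$\mathcal R_{\rm trajectory}(N,2)\ge N^{1/2-3\varepsilon}.$$

*Proof.* By the embedding used in Theorem 4.4, it suffices to take $d=l=1$. Use a constant context, $Q=R=0$, $H=b$, and
$$dx=(-x/2+Bu)\,dt+u\,dW^{(1)}+x\,dW^{(2)},\qquad x(0)=1,$$
where $B\in\{0,\nu\}$ and $\nu=N^{-1/4}$. Then $P(t)=be^{-B^2(T-t)}$, which is at least $a$ for large $N$, and $\phi^*=-B$. Let $\Phi=\{0,-\nu\}$. By (2.4),
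$$\operatorname{Reg}_B(N)=\mathbb E_B\sum_n\int_0^TP\,(u_n+Bx_n)^2dt.$$

Suppose that $\operatorname{Reg}_0(N)\le N^{1/2-3\varepsilon}$. Let $x_n^\circ(t)=\exp(W_n^{(2)}(t)-t)$ be the uncontrolled state. Itô's formula gives
$$\mathbb E_0\,x_n^\circ(t)^2=1,\qquad \mathbb E_0|x_n(t)-x_n^\circ(t)|^2=\mathbb E_0\int_0^tu_n^2\,ds.$$
The bounded Girsanov kernel $\nu u\,(u,x)/(u^2+x^2)$, taken to be zero at the origin, changes $B=0$ into $B=\nu$. By uniqueness in law, the relative entropy between the two laws of the observations is at most
$$\frac{\nu^2}2\,\mathbb E_0\sum_n\int_0^T\frac{u_n^2}{u_n^2+x_n^2}\,dt.$$
Distinguishing whether $|x|\ge N^{-\varepsilon}$ shows that
$$\frac{u^2}{u^2+x^2}\le N^{2\varepsilon}\big(u^2+|x-x^\circ|^2\big)+\mathbf 1_{\{x^\circ<2N^{-\varepsilon}\}}.$$
All negative moments of $x^\circ$ are bounded on $[0,T]$. The relative entropy is therefore at most $cN^{-1/2}(N^{1/2-\varepsilon}+1)$, which tends to zero.

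By Markov's inequality and the law of large numbers, the event
$$\sum_n\int_0^Tu_n^2\,dt\le N^{1/2-2\varepsilon},\qquad \sum_n\int_0^Tx_n^2\,dt\ge NT/4$$
has $\mathbb P_0$-probability tending to one, uniformly over such agents. By Pinsker's inequality, the same holds under $\mathbb P_\nu$. Since $(u+\nu x)^2\ge\nu^2x^2/2-u^2$, it follows that $\operatorname{Reg}_\nu(N)\ge c'\sqrt N$ for large $N$. This proves the lemma. ∎
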